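# The Limits of Network Aggregation for the Controllability of Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far network aggregation for Boolean control networks can be extended when only controllability is assumed of the remaining network. A subnetwork is called replaceable if connecting it to any controllable network yields a controllable network. The aggregation theorem of Zhu, Lu, Azuma and Zheng rests on the fact that in-trees have this property. For subnetworks with $n$ state nodes, $m$ inputs and no feedback, we give a necessary and sufficient condition that can be checked in $O(4^{n+m})$ steps. We then prove two kinds of lower bounds. First, for $n\ge5$, no feedback and one state node as output, the smallest network that disproves replaceability has, in the worst case, $\frac{\log_23}{6}2^n$ state nodes up to an additive error of three. Second, with feedback, replaceability remains decidable but becomes doubly exponential. For two outputs, two feedback inputs and $m\le n$, its deterministic time complexity is $2^{\Theta(2^n)}$, with no complexity assumption. For in-degree at most two, one output and one feedback input, it is 2-EXPTIME-complete.

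## I. Introduction

Boolean networks, introduced by Kauffman [1] to model gene regulation, are discrete-time systems in which every node holds one bit. Adding inputs gives a Boolean control network (BCN)

$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in\{0,1\}^n,\quad u(t)\in\{0,1\}^m. \tag{1}$$

Control problems for BCNs are NP-hard [2], and the general controllability criteria [3], [4] work on all $2^n$ states. Network aggregation [5] tries to avoid this cost by cutting the network into small subnetworks and examining them separately.

### A. Motivations and Related Works

For observability, a class of acyclic aggregations is known for which the property passes from the subnetworks to the whole [6]. Controllability is less accommodating. Zhao, Ghosh and Cheng [7] showed that controllability of the subnetworks is necessary but not sufficient, and they asked for an efficient sufficient condition.

Zhu, Lu, Azuma and Zheng [8] supplied one; see also their journal version [9]. They proved that a BCN is controllable for every choice of node dynamics exactly when its network structure is a disjoint union of in-trees fed by generators [8, Theorem 1]. They then showed that such subnetworks can be placed upstream of a controllable root subnetwork without loss of controllability [8, Theorem 3]. This condition excludes every cycle and every branching upstream of the root. It also requires the aggregation itself to be acyclic, which [8] suggests may be unavoidable. Three questions follow.

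- **(P1) Exactly which subnetworks can take the place of the in-trees?**
- **(P2) If a subnetwork cannot, how large a downstream network may be needed to reveal this?**
- **(P3) Can cyclic aggregations be handled, and at what cost?**

To our knowledge these questions have not been answered. Several of our tools come from automata theory and verification. Merging states two at a time is Černý's argument [10], and directing words for nondeterministic automata are studied in [11]. Strong connectivity of products of deterministic automata is studied in [12]. Quantification over all environments appears in the robust satisfaction problem of Kupferman and Vardi [13], and games on sets of states go back to Reif [14]. Our reductions check a computation one tape cell at a time, following Kozen [15].

### B. Contributions

I. For (P1), we characterize the replaceable subnetworks without feedback by three conditions, which can be checked in $O(4^{n+m})$ steps (Theorem 2). This is the weakest hypothesis on an upstream subnetwork that works for all controllable downstream networks.

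II. For (P2), with no feedback, one state node as output and $n\ge5$, we determine the worst-case size of the smallest counterexample to within three state nodes (Theorem 3). For instance, one 12-node subnetwork preserves the controllability of every downstream network with at most 1079 state nodes, but not of every downstream network.

III. For (P3), we give an exact criterion that allows feedback (Theorem 1) and show that its doubly exponential cost is unavoidable. The bound $2^{\Theta(2^n)}$ is tight for two outputs, two feedback inputs and $m\le n$ (Theorem 4). The problem is 2-EXPTIME-complete for in-degree at most two, one output and one feedback input (Theorem 5).

### C. Organization

Section II contains the preliminaries. Sections III, IV and V present the criteria, the size of counterexamples and the complexity bounds, respectively. Section VI gives examples and Section VII concludes. Theorem 5 is proved in the Appendix.

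### D. Notation and Terminology

We write $\mathscr D=\{0,1\}$, with $\mathscr D^0$ a one-element set, and $\oplus$ for addition modulo two. As in [8], a *generator* is an input node, and a *control node* is a state node that copies a generator. A node *reads* its in-neighbors. Algorithms are deterministic.

## II. Preliminaries

### A. System Description

A BCN is *controllable* if every state can be steered to every other state. A *subnetwork* $\Sigma$ has the form

$$x(t+1)=f(x(t),u(t),v(t)),\qquad y(t)=h(x(t),u(t)). \tag{2}$$

Here $x\in X=\mathscr D^n$ with $n\ge1$ is the state, and $u\in\mathscr D^m$ lists the generators. The *feedback input* $v\in V=\mathscr D^q$ lists the outside state nodes available to $\Sigma$. The *output* $y\in Y=\mathscr D^p$ lists $p$ distinct coordinates of $(x,u)$ that are available outside. Allowing generators as outputs covers inputs shared with the rest of the network.

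The rest of the network is an *environment* $E$ of the form

$$z(t+1)=g(z(t),y(t),e(t)),\qquad v(t)=k(z(t)), \tag{3}$$

where $z\in\mathscr D^r$, the vector $e$ lists any further generators, and $k(z)$ consists of the first $q$ bits of $z$. We call $E$ controllable if it is so when $y$ and $e$ are free inputs. Together, (2) and (3) form a BCN $\Sigma\star E$ with state $(x,z)$ and input $(u,e)$. The case $q=0$ is a cascade.

**Definition 1.** A *witness* for $\Sigma$ is a controllable environment $E$ such that $\Sigma\star E$ is not controllable. The subnetwork $\Sigma$ is *replaceable* if it has no witness.

If $\Sigma\star E$ is controllable, then so is $E$. Hence a subnetwork is replaceable exactly when substituting free inputs for it never changes whether the network is controllable.

### B. Some Lemmas

**Lemma 1** (see [16]). A graph on $N$ vertices has at most $3^{N/3}$ maximal cliques.

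**Lemma 2** (see [17], [18]). For $s(N)\ge N$, the languages accepted by alternating Turing machines in space $O(s(N))$ are those decidable in time $2^{O(s(N))}$. Moreover, some language is decidable in time $2^{O(N)}$ but not in time $O(2^N)$.

## III. Network Aggregation With Replaceable Subnetworks

### A. A Criterion for Arbitrary Subnetworks

For $S\subseteq X$, define

$$S\cdot(y,v)=\{f(x,u,v)\mid x\in S,\ u\in\mathscr D^m,\ h(x,u)=y\}.$$

This operation is monotone in $S$. We call $\Sigma$ *surjective* if $X\cdot(y,v)=X$ for all $y$ and $v$. Consider the pairs $(S,v)$ with $S\subsetneq X$ and $v\in V$. We draw a *$y$-edge* from $(S,v)$ to $(S',v')$ whenever $S\cdot(y,v)\subseteq S'$.

**Definition 2.** A family $\mathcal T$ of such pairs is a *trap* if

- (T1) for every $y$, each member has a $y$-edge to a member;
- (T2) the digraph induced on $\mathcal T$ is strongly connected;
- (T3) every $v\in V$ occurs in some member, and some member has $S\ne\emptyset$.

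**Theorem 1.** A subnetwork is replaceable if and only if it is surjective and has no trap. This can be decided in time $2^{O(2^n+m+q)}$. More precisely:

1. a subnetwork that is not surjective has a witness with $p+2q$ state nodes;
2. a trap $\mathcal T$ yields a witness with $q+\lceil\log_2|\mathcal T|\rceil$ state nodes;
3. for a surjective subnetwork, a witness with $r$ state nodes yields a trap with at most $2^r$ members.

*Proof.* 1) Let $x'\notin X\cdot(y_0,v_0)$. Take the environment with state $(v,\hat y,\hat v)$ and next state $(e,y,v)$. It is controllable in two steps. In $\Sigma\star E$, a state with $x=x'$ and $(\hat y,\hat v)=(y_0,v_0)$ has no predecessor.

2) Let $r=q+\lceil\log_2|\mathcal T|\rceil$. By (T3), there is a surjection $\pi:\mathscr D^r\to\mathcal T$ of the form $\pi(z)=(S_z,k(z))$. For $e\in\mathscr D^r$, put $g(z,y,e)=e$ if there is a $y$-edge from $\pi(z)$ to $\pi(e)$. Otherwise let $g(z,y,e)$ be any state for which such an edge exists, using (T1).

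Any two members of $\mathcal T$, equal or not, are joined by a path of positive length. Such a path lifts to a trajectory between any chosen preimages, so $E$ is controllable. The set $\{(x,z)\mid x\in S_z\}$ is nonempty, proper and invariant under all inputs of $\Sigma\star E$. Thus $E$ is a witness.

3) Choose a state of $\Sigma\star E$ whose reachable set $C$ is proper, and put $C_z=\{x\mid(x,z)\in C\}$. Whenever $z'=g(z,y,e)$, we have

$$C_z\cdot(y,k(z))\subseteq C_{z'}.$$

If one $C_z$ were $X$, then surjectivity of $\Sigma$ and controllability of $E$ would make every $C_z$ equal to $X$. Hence all $C_z$ are proper, and the pairs $(C_z,k(z))$ form a trap.

To search for a trap, we use the standard end-component computation [19]. Start with all pairs. Repeatedly delete a pair that, for some $y$, has no $y$-edge into its own strongly connected component of the remaining digraph. No member of a trap is ever deleted. At the end, every component satisfies (T1) and (T2), so a trap exists exactly when some component satisfies (T3). There are at most $2^{2^n+q}$ pairs and $p\le n+m$, which gives the time bound. ∎

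The next two corollaries are the forms of Theorem 1 that we use most often.

**Corollary 1.** Let $\mathcal F$ be a nonempty family of pairs with $\emptyset\ne S\ne X$ that satisfies (T1). Suppose that from each member one can reach, within $\mathcal F$, a member with any prescribed value of $v$. Then $\mathcal F$ contains a trap.

*Proof.* Take a strongly connected component of $\mathcal F$ with no edge to the rest of $\mathcal F$. ∎

The *expansion game* starts from a singleton $S_0=\{x\}$. In step $t$, an opponent names $v(t)$, the player names $y(t)$, and $S_{t+1}=S_t\cdot(y(t),v(t))$. The player wins if some $S_t$ equals $X$.

**Corollary 2.** If $\Sigma$ is surjective and the player can win from every singleton, then $\Sigma$ is replaceable.

*Proof.* Suppose that a trap exists, and start at a member $(S,v)$ with some $x\in S$. Let the opponent name the value $v$ of the current member and then follow an edge labeled by the player's answer. The set of the current member always contains $S_t$, so the player never wins from $\{x\}$. ∎

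### B. An Efficient Criterion Without Feedback

For $q=0$ we omit $v$. We write $S\cdot w$ for the result of applying the letters of an output word $w$ from left to right. Two states are *linked* if both lie in $\{x\}\cdot w$ for some state $x$ and some word $w$, possibly empty.

**Theorem 2.** A subnetwork with $q=0$ is replaceable if and only if

- (C1) it is controllable;
- (C2) it is surjective;
- (C3) every two states are linked.

These conditions can be checked in $O(4^{n+m})$ steps.

*Proof.* [Necessity] Trajectories of $\Sigma\star E$ project to trajectories of $\Sigma$, which gives (C1). Theorem 1 gives (C2).

Call a set of pairwise linked states a clique. If $K$ is a clique, then so is $K\cdot y$, because $y$ can be appended to each linking word. Hence the maximal cliques satisfy (T1). If (C3) fails, none of them is $X$, and Corollary 1 gives a trap.

[Sufficiency] Let $R$ be a smallest set such that $R\cdot w=X$ for some word $w$. Suppose that $R$ contains distinct states $x_1,x_2$. By (C3), both lie in some $\{x\}\cdot w'$. By (C2), each other element of $R$ lies in $\{x'\}\cdot w'$ for some $x'$. These states $x$ and $x'$ form a set $R'$ with $|R'|<|R|$ and $R'\cdot w'w=X$, a contradiction.

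Thus $R=\{x_*\}$. By (C1), every state $x$ has a word $w''$ with $x_*\in\{x\}\cdot w''$. Then $\{x\}\cdot w''w=X$, and Corollary 2 applies.

Finally, consider the digraph on $X^2$ with an edge $(x_1,x_2)\to(f(x_1,u_1),f(x_2,u_2))$ whenever $h(x_1,u_1)=h(x_2,u_2)$. It has at most $4^{n+m}$ edges, and the linked pairs are those reachable from the diagonal. Conditions (C1) and (C2) cost no more. ∎

### C. Aggregations With Several Subnetworks

Partition the state nodes of a BCN into blocks $\mathbf N_1,\dots,\mathbf N_\omega$. For $i<\omega$, let $\Sigma_i$ be the subnetwork on $\mathbf N_i$ specified as follows.

- Its generators are the original generators and the nodes of earlier blocks that it reads.
- Its feedback inputs are the nodes of later blocks that it reads.
- Its outputs are those of its state nodes and generators that later blocks read.

**Corollary 3.** If $\Sigma_1,\dots,\Sigma_{\omega-1}$ are replaceable, then the BCN is controllable if and only if the last block, with all its inputs free, is controllable.

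*Proof.* Let $B_i$ be the BCN on $\mathbf N_i\cup\dots\cup\mathbf N_\omega$ with all other nodes treated as free inputs. Then $B_i=\Sigma_i\star B_{i+1}$, so $B_i$ is controllable exactly when $B_{i+1}$ is. ∎

For an acyclic aggregation in topological order, Theorem 2 applies to every $\Sigma_i$. The next result shows that this includes [8, Theorem 3] with one root subnetwork, which is the case treated in its proof. It also shows that the in-trees cannot be improved upon if only the network structure is known.

**Proposition 1.** Fix a network structure in which each generator feeds one control node and nothing else, all outputs are state nodes, and all feedback inputs are read. Node functions are required to depend on all their in-neighbors. The subnetwork is replaceable for every choice of these functions if and only if $q=0$, the structure is a disjoint union of in-trees whose leaves are generators, and all outputs are roots.

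*Proof.* [Necessity] Suppose that a node reads a feedback input or an output node. Let its function be a conjunction. It cannot become $1$ when that in-neighbor is $0$, so surjectivity fails. The rest follows from (C1) and [8, Theorem 1].

[Sufficiency] The components of $(f,h)$ are nonconstant functions of disjoint sets of variables, so $\Sigma$ is surjective. Let $l$ be the length of the longest path. Each input value travels along a single path, so the bits of $x(l)$ depend on disjoint sets of input values. None of these values affects $y(0),\dots,y(l-1)$. Each bit of $x(l)$ is a tree of nonconstant functions of distinct input values, so it can take both values. Hence $\{x\}\cdot w=X$ for every output word $w$ of length $l$ that can occur from $x$. Apply Corollary 2. ∎

## IV. The Size of the Smallest Witness

Consider the non-replaceable subnetworks with $n$ state nodes, no feedback, and one state node as output. Let $W(n)$ be the maximum, over these subnetworks, of the least number of state nodes in a witness. Put $\gamma=(\log_23)/6\approx0.264$.

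**Theorem 3.** For every $n\ge5$,

$$\gamma2^n-3<W(n)<\gamma2^n+2.$$

The lower bound holds already for a controllable, surjective subnetwork with three generators.

*Proof.* For $y\in\mathscr D$, let $X_y$ be the set of the $2^{n-1}$ states with output $y$.

**Upper bound.** If (C1) or (C2) fails, then $z(t+1)=y(t)$ is a witness. Otherwise (C3) fails. Consider the sets $K\cdot y$, where $y\in\mathscr D$ and $K$ is maximal among the cliques contained in $X_y$. These sets are nonempty cliques, so they differ from $X$.

For any clique $S$, the set $S\cap X_y$ lies in such a $K$, and then $S\cdot y\subseteq K\cdot y$. Thus the family satisfies (T1). By Lemma 1 and Corollary 1, there is a trap with at most $2\cdot3^{2^{n-1}/3}$ members. Theorem 1 gives a witness with at most $\lceil\gamma2^n+1\rceil$ state nodes.

**Lower bound, Step 1: the subnetwork.** Let $L=\lfloor2^{n-1}/3\rfloor\ge5$ and $Q=\mathbb Z_L\times\mathbb Z_3$. Define maps $\psi_0,\psi_1:Q\to Q$ by

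$$\psi_0(i,c)=(i+1,c),\qquad \psi_1(1,c)=(0,c),\qquad \psi_1(2,c)=(2,c-1),$$

with $\psi_1$ fixing all other points. Their images have $3L$ and $3L-3$ elements.

Since $3L\le2^{n-1}\le3L+2$, there is a map $\pi:X\to Q$ that sends each $X_y$ onto $\psi_y(Q)$ and is at most two-to-one on each $X_y$. Declare $x'$ a successor of $x\in X_y$ if

$$\psi_y(\pi(x'))=\pi(x).$$

Every state has between one and eight successors, so three generators suffice to select among them. This defines $\Sigma$.

For $T\subseteq Q$, write $T\circ y=\psi_y^{-1}(T)$, and extend this notation to words. The construction gives

$$\pi^{-1}(T)\cdot y=\pi^{-1}(T\circ y),\qquad \{x\}\cdot y=\pi^{-1}(\{\pi(x)\}\circ y)\ne\emptyset\quad(x\in X_y). \tag{4}$$

Taking $T=Q$ shows that $\Sigma$ is surjective.

**Step 2: the action of words.** Call $T_i=\{c\mid(i,c)\in T\}$ the $i$-th row of $T$. The letter $0$ rotates the rows. Therefore the word $w_i=0^i\,1\,0^{L-i}$ acts by

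$$T_{i+1}\leftarrow T_i,\qquad T_{i+2}\leftarrow T_{i+2}+1,$$

and leaves the other rows unchanged. In particular, $w_i^3$ only copies row $i$ to row $i+1$. So any row $P$ can be copied to all rows.

After doing so, apply suitable powers of $w_{L-2},w_{L-3},\dots,w_0$, in this order. All rows remain translates of $P$. The power of $w_i$ can make row $i+2$ any prescribed translate, and the later words do not touch that row. Thus all rows except row $1$ can be prescribed independently.

By (4), every state can be steered to every state of $\pi^{-1}(T)$ for some nonempty $T$. Translating a nonempty row and then rotating covers any point of $Q$, so $\Sigma$ is controllable. On the other hand, the property of having exactly one element in each row is preserved by both letters. By (4) and Corollary 1, $\Sigma$ has a trap and is not replaceable.

**Step 3: every trap is large.** Let $\mathcal T$ be a trap. For $S\in\mathcal T$, put

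$$T(S)=\{a\in Q\mid\pi^{-1}(a)\subseteq S\}.$$

By (4), a $y$-edge from $S$ to $S'$ implies $T(S)\circ y\subseteq T(S')$. By (T3) and the second part of (4), some $T(S)$ is nonempty.

Let $P$ be a largest row among all the sets $T(S)$. If $P=\mathbb Z_3$, then copying it to all rows would lead to the member $X$, which is impossible. Hence $|P|\in\{1,2\}$, and $P$ has three distinct translates.

Start at a member having $P$ as a row, and follow the words of Step 2. We obtain $3^{L-1}$ distinct sets $T$ whose rows are translates of $P$, each contained in $T(S')$ for some $S'\in\mathcal T$. The maximality of $|P|$ forces $T=T(S')$. Hence $|\mathcal T|\ge3^{L-1}$. By Theorem 1, every witness has at least

$$(L-1)\log_23\ \ge\ \frac{2^{n-1}-5}{3}\log_23\ >\ \gamma2^n-3$$

state nodes. ∎

**Remark 1.** The argument of [8] uses the fact that the roots of in-trees can track any trajectory after a delay. The subnetwork above can do this too, since a set whose rows are all nonempty keeps that property under every word. Thus controllability and trajectory controllability together do not imply replaceability.

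## V. Complexity Analysis of Cyclic Aggregation

**Theorem 4.** Consider subnetworks given by truth tables, with $p=q=2$ and $m\le n$. Replaceability can be decided in time $2^{O(2^n)}$. There is a constant $\varepsilon>0$ such that no algorithm decides it in time $O(2^{\varepsilon2^n})$.

**Theorem 5.** Consider subnetworks given by their node functions, with in-degree at most two and $p=q=1$. Deciding replaceability is 2-EXPTIME-complete under polynomial-time reductions.

Both upper bounds follow from Theorem 1. Both lower bounds use the following game.

### A. Encoding an Alternating Computation

Let $M$ be an alternating Turing machine with a binary tape, and suppose that on input $I$ it uses at most $L=2^\ell$ cells. We regard the tape as cyclic. Its initial content $\tau_0,\dots,\tau_{L-1}$ is an encoding of $I$ of linear length, followed by zeros. The head starts at cell $0$.

Each state in the state set $\Theta$ is existential, universal or accepting, and $|\Theta|$ is a power of two. The rule $\delta(\theta,s,b)=(\theta',s',\Delta)$ gives the new state, the written symbol and the head displacement when the scanned symbol is $s$ and the choice bit is $b$. Rejection means running forever. The initial state $\theta_0$ is existential and is never re-entered. It passes to a state $\theta_1$ without writing or moving. These are routine normalizations.

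We consider only configurations reachable from the initial configuration $c_0$. A configuration is *good* if the existential choices can force an accepting state, and *bad* otherwise. Thus $I$ is accepted exactly when $c_0$ is good.

A *token* is a triple $a=(\theta,j,s)\in\Theta\times\mathbb Z_L\times\mathscr D$. For a configuration $c$, let $T(c)$ consist of the $L$ tokens in which $\theta$ is the state of $c$ and $s$ is the symbol $j$ cells to the right of the head.

A *message* is $\lambda=(\rho,b_\exists,\sigma,b_\forall)\in\mathscr D^4$. The player supplies the reset bit $\rho$ and the choice $b_\exists$. The opponent supplies the claimed scanned symbol $\sigma$ and the choice $b_\forall$. For a guess $\xi\in\mathbb Z_L$, define the next token $F(a,\lambda,\xi)$ and the *alarm* $\alpha(a,\lambda)\in\mathscr D$ as follows.

- If $\rho=1$, then $F=(\theta_0,\xi,\tau_\xi)$ and $\alpha=0$.
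- If $\rho=0$ and $\theta=\theta_0$, then $F=(\theta_1,j,s)$ and $\alpha=0$.
- Otherwise let $(\theta',s',\Delta)=\delta(\theta,\sigma,b)$, where $b=b_\forall$ for universal $\theta$ and $b=b_\exists$ for all other $\theta$. Put $F=(\theta',j-\Delta,s')$ if $j=0$, and $F=(\theta',j-\Delta,s)$ if $j\ne0$. Put $\alpha=1$ exactly when $\theta$ is accepting, or $j=0$ and $s\ne\sigma$.

A round replaces a token set $T$ by $T\lambda=\{F(a,\lambda,\xi)\mid a\in T,\ \xi\in\mathbb Z_L\}$. It *raises an alarm* if $\alpha(a,\lambda)=1$ for some $a\in T$.

**Lemma 3.**

1. If $c_0$ is good, then the player can force an alarm from every nonempty token set, without seeing the opponent's bits of the current round.
2. If $c_0$ is bad, then every bad $c$ has a *safe answer* $(\sigma,b_\forall)$: whatever the player chooses, $T(c)$ raises no alarm and $T(c)\lambda=T(c')$ with $c'$ bad. Here $c'=c_0$ if $\rho=1$. Every answer is safe for $c_0$.

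*Proof.* A reset sends every nonempty set to $T(c_0)$. Suppose that $\rho=0$. Then $T(c)$ raises an alarm exactly when $c$ is accepting, or $c\ne c_0$ and $\sigma$ is not its scanned symbol. In all other cases $T(c)\lambda=T(c')$, where $c'$ is the successor selected by the relevant choice bit.

For 1), the player resets once and then follows a winning existential strategy with $\rho=0$. Either the opponent lies about the scanned symbol or an accepting state is reached.

For 2), the opponent reports the scanned symbol and, at a universal configuration, selects a bad successor. Both successors of a bad existential configuration are bad. At $c_0$ the answer is ignored. ∎

### B. The Lower Bound for Truth Tables

*Proof of Theorem 4.* Define a subnetwork with state $(\mu,a,y)$, where $\mu$ is a bit, $a$ is a token, and the output $y=(\rho,b_\exists)$ consists of two control nodes. Its feedback input is $v=(\sigma,b_\forall)$, and its generators are $(u_\mu,u_a,u_y)$. The next state is

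$$\begin{cases}(u_\mu,\ u_a,\ u_y),&\mu=1,\\ \big(\alpha(a,\lambda),\ F(a,\lambda,\xi),\ u_y\big),&\mu=0,\end{cases}$$

where $\lambda=(y,v)$ and $\xi$ is the position component of $u_a$. Thus $m=n$.

We have $\{(1,a,y)\}\cdot(y,v)=X$, so the subnetwork is surjective. Write $[T]=\{0\}\times T\times Y$. If a round raises no alarm, then $[T]\cdot\lambda=[T\lambda]$. If it raises an alarm, then $[T]\cdot\lambda$ contains $\{1\}\times\{a\}\times Y$ for some $a$, and any further step gives $X$.

Suppose that $c_0$ is good. From any singleton, the player first names its output. The resulting set contains $\{\mu\}\times\{a\}\times Y$ for some $\mu$ and $a$. If $\mu=1$, the next step wins. If $\mu=0$, the player wins by Lemma 3. By Corollary 2, the subnetwork is replaceable.

Suppose that $c_0$ is bad. Consider the pairs $([T(c)],v)$ with $c$ bad and $v$ safe for $c$. They satisfy (T1) by Lemma 3. Each has a reset edge to $([T(c_0)],v')$ for every $v'$. By Corollary 1 and Theorem 1, the subnetwork is not replaceable.

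By Lemma 2, we may choose $M$ to use linear space and to accept a language that is not decidable in time $O(2^{|I|})$. Then $2^n=16|\Theta|L\le C|I|$ for a constant $C$, and the truth table is computable in time polynomial in $|I|$. An algorithm with running time $O(2^{\varepsilon2^n})$, where $\varepsilon=1/(2C)$, would decide this language in time $O(2^{|I|})$. This is a contradiction. ∎

### C. Discussions and Comparisons

1. Theorem 2 and Corollary 3 allow cycles, branching and shared generators upstream of the root, all of which are excluded in [8]. They use the node dynamics, which is necessary by Proposition 1.

2. Cyclic aggregations can be treated by Corollary 3. However, feedback raises the cost of the exact test from exponential to doubly exponential in the subnetwork size. By Theorem 5, small in-degree does not bring it back to exponential time.

3. The lower bounds concern the exact test when only controllability is assumed of the environment. They do not exclude cheap sufficient conditions, or criteria that use further information about the environment.

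## VI. Examples

**Example 1.** For arbitrary Boolean functions $\varphi_1,\dots,\varphi_n$, consider

$$x_i(t+1)=x_{i-1}(t)\oplus\varphi_i\big(x_i(t),\dots,x_n(t),v(t)\big),\qquad i=1,\dots,n,$$

where $x_0=u$ is the only generator and $y=x_n$.

Given the next state and $(y,v)$, the equations determine $x_{n-1},\dots,x_1,u$ uniquely, in this order. Hence the subnetwork is surjective. By induction, $x_i(t)$ does not depend on $u$ for $t<i$. The player can therefore name the forced outputs $y(0),\dots,y(n-1)$. All $2^n$ input sequences are consistent with them, and backward uniqueness shows that they end in different states. Thus $S_n=X$, and the subnetwork is replaceable by Corollary 2.

Here every node may read the rest of the network, so the aggregation may be cyclic. Every node may also have a self-loop, in which case structural controllability in the sense of [8] would require controlling all $n$ nodes.

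**Example 2.** Take $n=12$ in the proof of Theorem 3, so that $L=682$. Every witness has at least $681\log_23>1079$ state nodes. Thus no downstream network with at most 1079 state nodes can reveal that this subnetwork is not replaceable. The upper bound in Theorem 3 provides a witness with at most 1084 state nodes.

## VII. Conclusion

We have characterized the subnetworks that can be exchanged for free inputs in every controllability analysis. Without feedback, the test is polynomial in the size of the truth table, although the smallest counterexample can have about $0.264\cdot2^n$ state nodes. With feedback, an exact test still exists. It needs doubly exponential time in general, and the problem remains 2-EXPTIME-complete for in-degree two with one signal in each direction.

## Appendix: Proof of Theorem 5

By Lemma 2, every language in 2-EXPTIME is accepted by a machine as in Section V-A with $\ell$ polynomial in $|I|$. Boolean circuits for $F$ and $\alpha$ can then be built in polynomial time. We turn them into a network of in-degree at most two.

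**Step 1: instructions.** A *register* consists of a bit $\mu$, the bits of a token, and polynomially many scratch bits. Below, $\beta$ and $\beta'$ are distinct register bits other than $\mu$, and $*$ is the value of a generator used nowhere else. Bits that are not assigned keep their values.

- (a) $\beta\leftarrow\neg\beta$.
- (b) $\beta\leftarrow\beta\oplus\beta'$, or $\beta\leftarrow\beta\oplus y$, or $\beta\leftarrow\beta\oplus v$.
- (c) $\beta\leftarrow*$.
- (d) $(\beta,\beta')\leftarrow(\beta\wedge\beta',\ *)$.
- (e) $(\mu,\beta,\beta')\leftarrow(\mu\wedge\beta',\ \mu\wedge\beta,\ *)$.
- (f) $(\mu,\beta')\leftarrow(\mu\vee\beta',\ *)$.

Each new bit depends on at most two bits. For fixed $y$ and $v$, each instruction maps the set of all registers onto itself as $*$ varies. This is clear for (a)–(c). For (d), take $\beta'=1$; for (e), take $\mu=1$; for (f), take $\beta'=0$.

While $\mu=0$, instruction (e), with a spare scratch bit as $\beta'$, clears $\beta$ and leaves $\mu=0$. Clearing followed by (b) copies a bit. Instructions (a) and (d), applied to copies, give negation and conjunction. Hence any circuit can be evaluated while $\mu=0$, whatever the initial scratch bits are.

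**Step 2: a program for one round.** The program has two parts. When started with $\mu=0$, the first part does the following:

1. it reads $\rho$ and $b_\exists$ from $y$, and $\sigma$ and $b_\forall$ from $v$, in four separate instructions;
2. it draws $\xi$ using (c), and computes $F$ and $\alpha$;
3. it overwrites the token with $F$, and sets $\mu\leftarrow\alpha$ using (f).

The second part uses two scratch bits $\beta_1,\beta_2$. For each token bit $\beta$ in turn, it executes

$$\beta_1\leftarrow*;\qquad \beta_2\leftarrow*;\qquad(\mu,\beta_2,\beta_1)\leftarrow(\mu\wedge\beta_1,\ \mu\wedge\beta_2,\ *);\qquad\beta\leftarrow\beta\oplus\beta_2.$$

It ends by applying (c) to every scratch bit.

If $\mu=0$ at the start of the second part, then $\mu$ and the token are unchanged, and the scratch bits become arbitrary. If $\mu=1$, then every register can be produced. Indeed, choose $\beta_1=1$ for all token bits but the last, use $\beta_2$ to set each token bit, and use the last $\beta_1$ to set $\mu$.

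Let $[T]$ now denote the set of registers with $\mu=0$ and token in $T$. We have shown the following.

- (R1) One pass of the program turns a nonempty set of registers into a set containing a register with $\mu=0$.
- (R2) One pass turns a set of registers with $\mu=0$ and token set $T$ into $[T\lambda]$ if no alarm is raised, and into the set of all registers otherwise.

**Step 3: the subnetwork.** Number the instructions $0,\dots,D-1$, and arrange $D$ registers in a ring. At each time step, register $d+1\pmod D$ receives the result of applying instruction $d$ to register $d$. Add one control node, which is the output $y$.

This subnetwork has polynomial size, in-degree at most two and $p=q=1$. It is surjective because every instruction is.

The content of each initial register travels around the ring; call this a *track*. Different tracks use disjoint generator values. In the expansion game, let the player first name the output of the initial state. From then on, $S_t$ is the product of one nonempty set for each track with the set $\mathscr D$ for the output node. These factors evolve independently under the common sequence $(y,v)$. A factor containing all registers keeps this property.

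**Step 4: accepted inputs.** Suppose that $c_0$ is good. The player treats the tracks one after another. For the current track, the player waits for one complete pass, so that (R1) applies. The player then follows Lemma 3, naming $\rho$ and $b_\exists$ when that track reads them. By (R2) and monotonicity, its factor eventually contains all registers. After all tracks are treated, $S_t=X$. By Corollary 2, the subnetwork is replaceable.

**Step 5: rejected inputs.** Suppose that $c_0$ is bad, and fix a safe answer $(\sigma,b_\forall)$ for each bad configuration $c$. For $0\le d<D$ and $\rho,b_\exists\in\mathscr D$, let $R$ be the image of $[T(c)]$ under the first $d$ instructions with this message. It depends only on the message bits already read.

The set $R$ is nonempty. It does not contain all registers, because the remaining instructions are surjective and, by (R2), map it to $[T(c')]$ for a bad $c'$.

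Let $S$ be the set of states whose register $d$ lies in $R$. If instruction $d$ reads $v$, pair $S$ with the corresponding bit of the safe answer. Otherwise pair it with both values of $v$.

For each $y$, such a pair has $y$-edges to the pairs with index $d+1$ and the same data, except that $\rho$ or $b_\exists$ is set to $y$ if instruction $d$ reads it. For $d=D-1$, the edges lead to the pairs with index $0$ and configuration $c'$. Thus (T1) holds. Following these edges to an instruction that does not read $v$ reaches both values of $v$. Corollary 1 gives a trap, so the subnetwork is not replaceable.

The subnetwork is therefore replaceable exactly when $M$ accepts $I$. ∎
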